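# Nearly universally optimal designs for least squares with Markov errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with correlated observations, a universally optimal design can make ordinary least squares as precise as the best linear unbiased estimator (BLUE), but the known sufficient condition is a rigid eigenfunction equation. We replace it by a sign condition. Assume that the errors are Markov on a subset of the real line, with nonnegative correlations, and that the weights of the BLUE of any linear function of the $m$ parameters change sign at most $m-1$ times. This covers polynomial regression with exponential correlation and spline regression with Brownian errors. We construct a single design whose least squares covariance matrix is at most $C(1+\log m)^{18}$ times that of the BLUE based on the whole trajectory, where $C$ is an absolute constant. For some models in this class, every design loses a factor of order $(\log m)^{1/4}$ or more. For $D$-optimality the loss is bounded: a convex criterion yields efficiency at least $1/8$ for every $m$.

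## 1. Introduction

Suppose that observations follow the model

$$y(x)=\theta_1f_1(x)+\dots+\theta_mf_m(x)+\varepsilon(x),\qquad x\in\mathcal X\subset\mathbb R,$$

where $\varepsilon$ is centered with covariance kernel $K$. Put $f=(f_1,\dots,f_m)^T$. For a design $\xi$, that is, a probability measure on $\mathcal X$, the least squares estimator (LSE) has covariance matrix

$$D(\xi)=M^{-1}BM^{-1},\quad M=\int ff^Td\xi,\quad B=\iint K(u,v)f(u)f^T(v)\,\xi(du)\,\xi(dv).$$

It is bounded below by the covariance matrix $D_*$ of the BLUE that uses all of $\mathcal X$. We ask how much of this gap can be closed by the choice of $\xi$.

The difficulty is that $D(\xi)$ is not convex in $\xi$. Early work, including Bickel and Herzberg (1979), Näther (1985) and Zhigljavsky, Dette and Pepelyshev (2010), dealt mainly with the location model. Dette, Pepelyshev and Zhigljavsky (2013) proved that $D(\xi)=D_*$, so that $\xi$ is universally optimal, whenever

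$$g_\xi(x)=\int K(x,u)f(u)\,\xi(du)-BM^{-1}f(x)\equiv0. \tag{1.1}$$

Since (1.1) rarely has a solution, Dette, Pepelyshev and Zhigljavsky (2014) proposed to minimize a norm of $g_\xi$. They gave numerical evidence that the resulting designs are efficient for many criteria at once.

Later work reached $D_*$ by changing the estimator, for instance by using matrix weights [Dette, Pepelyshev and Zhigljavsky (2016), Dette, Konstantinou and Zhigljavsky (2017)]. Pázman, Hainy and Müller (2022) gave a convex relaxation of the design problem for the BLUE. For the LSE itself, the general efficiency bounds of Bloomfield and Watson (1975) and Knott (1975) depend on eigenvalue ratios of the error covariance matrix, and they degenerate as the observations become dense. Uniform bounds are known in special models, such as a linear trend with autoregressive errors [Chipman (1979)].

This paper proves that nearly universally optimal designs exist for Markov kernels and all models satisfying the Chebyshev-type condition (C) below. The worst-case loss in this class lies between two powers of $\log m$. The upper bound does not depend on the kernel, the regression functions or the design space. We know of no earlier bound for this class that depends on $m$ alone.

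Section 2 gives the assumptions. Section 3 states the results and proves the upper bounds. Section 4 contains examples and the lower bound, and Section 5 concludes. The main tool, a maximum principle, is proved in the Appendix.

## 2. Preliminaries

### 2.1. The loss of a design

Let first $\mathcal X=\{x_1<\dots<x_N\}$. Assume that $X=(f_j(x_i))$ has rank $m$ and that $\Sigma=(K(x_i,x_j))$ is nonsingular, so that $D_*=(X^T\Sigma^{-1}X)^{-1}$. Designs are given by weights $w_i\ge0$ with nonsingular $M$. The weights need not be normalized, since $D$ is scale invariant. The *loss* of a design is

$$\kappa(\xi)=\min\{\kappa: D(\xi)\le\kappa D_*\},$$

in the Loewner ordering. The efficiency of $\xi$ is at least $1/\kappa(\xi)$ for every monotone criterion that is homogeneous of degree one.

On $\mathbb R^N$ put $\|u\|^2=u^T\Sigma^{-1}u$ and $\|u\|_w^2=\sum w_iu_i^2$. Let $V$ be the column space of $X$, and let $Q$ be the $\|\cdot\|_w$-orthogonal projection onto $V$. For a linear functional $c$ on $V$, the variances of the BLUE and the LSE are the squared $\|\cdot\|$-dual norms of $c$ and $c\circ Q$. Therefore

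$$\kappa(\xi)=\|Q\|^2. \tag{2.1}$$

More precisely, the eigenvalues of $D_*^{-1}D(\xi)$ are $1+y_i^2$, where $y_1,\dots,y_m$ are the singular values of the restriction of $Q$ to the $\|\cdot\|$-orthogonal complement of $V$.

### 2.2. Kernels and models

We use two assumptions.

**(M)** For $i\le j$, $K(x_i,x_j)=\sigma_i\sigma_j\rho_i\cdots\rho_{j-1}$, where $\sigma_i>0$ and $0\le\rho_i<1$.

**(C)** Every vector in $U=\Sigma^{-1}V$ has at most $m-1$ sign changes, zeros being ignored.

The elements of $U$ are the weight vectors of the BLUEs of the functions $c^T\theta$. The corresponding LSE has weights $w_if^T(x_i)M^{-1}c$. So if $f$ is a Chebyshev system, (C) is necessary for each $c^T\theta$ separately to admit a design under which the LSE equals the BLUE.

For an infinite compact $\mathcal X$, we assume that $K$ and $f$ are continuous and that (M) and (C) hold on all finite subsets on which $f$ has rank $m$. Then $D_*$ is the limit of the decreasing net of BLUE covariance matrices of these subsets, and we assume that it is nonsingular. For each $\gamma>1$, some finite subset has BLUE covariance matrix at most $\gamma D_*$. It therefore suffices to treat finite design spaces.

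### 2.3. Reduction to Brownian motion

Multiplying the $i$th observation by $a_i>0$ and dividing $w_i$ by $a_i^2$ changes neither $D$, $D_*$ nor (C). If all $\rho_i$ are positive, we may thus relabel the points so that $x_1>0$ and $x_{i+1}=x_i/\rho_i^2$, and assume

$$K(x,x')=\min(x,x'),\qquad 0=x_0<x_1<\dots<x_N. \tag{2.2}$$

We call the $x_i$ *knots*. Let $H$ be the space of absolutely continuous functions on $[0,x_N]$ with $h(0)=0$ and finite norm $\|h\|=\|h'\|_2$. Identify vectors with their piecewise linear interpolants in $H$. This preserves the norm.

Let $V^\perp$ be the orthogonal complement of $V$ in $H$. Let $P$ be the orthogonal projection of $L^2(0,x_N)$ onto $\{v':v\in V\}$, with kernel $P(x,x')$, and put

$$\mu(I)=\int_IP(x,x)\,dx,\qquad \chi_x=(\mathrm{Id}-P)1_{[0,x]},\qquad R(x)=\|\chi_x\|_2^2 .$$

The measure $\mu$ has total mass $m$, and $h(x)=\langle\chi_x,h'\rangle$ for $h\in V^\perp$. By the Cauchy–Schwarz inequality,

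$$\int_I (v')^2\le\mu(I)\|v\|^2\quad(v\in V),\qquad \|P1_I\|_2^2\le\mu(I)|I|. \tag{2.3}$$

Throughout, $L=1+\log m$, and $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

## 3. Nearly universally optimal designs

### 3.1. Main results

**Theorem 3.1.** *There is an absolute constant $C$ such that every model satisfying (M) and (C) has a finitely supported design $\xi$ with*

$$D_*\le D(\xi)\le C(1+\log m)^{18}D_* .$$

*In particular, $D(\xi)\le C(1+\log m)^{18}D(\xi')$ for all designs $\xi'$.*

**Theorem 3.2.** *For every $m\ge2$ there is a model on a finite design space, satisfying (M) and (C) with some $\rho_i=0$, in which every design has*

$$\kappa(\xi)\ge\lfloor\log_2m\rfloor^{1/4}/200 .$$

Theorem 3.2 is proved in Section 4.3. The proof of Theorem 3.1 requires three auxiliary results. The first two are proved in the Appendix.

**Lemma 3.1.** *Assume (2.2) and (C). Let $v\in V$, $g=v'$, $h\in V^\perp$ and $\Psi(t)=\int_0^th'g$.*

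*(a) For every $x$, with either one-sided value of $g$ at a knot,*

$$|h(x)g(x)|\le\max\Psi-\min\Psi\le\tfrac12\|h\|\,\|v\|.$$

*(b) For a closed interval $W$, let $s_W=\operatorname{ess\,sup}_W|g|$, and let $t_W$ be the sum of the absolute jumps of $g$ in the interior of $W$. For any finite family of nonoverlapping intervals,*

$$\sum_Wt_W\min_W|h|\le2\|h\|\,\|v\|+4\sum_Ws_W\max_W|h| .$$

The next lemma is a version of the Rademacher–Menshov inequality.

**Lemma 3.2.** *If $T$ is a bounded operator of rank at most $r\ge1$ from $L^2(0,x_N)$ into an $L^2$ space, then*

$$\big\|\sup_t|T(\psi1_{[0,t]})|\,\big\|_2\lesssim(1+\log r)\|T\|\,\|\psi\|_2 .$$

**Lemma 3.3** [Tropp (2012), Theorem 1.1]. *Let $Z$ be a finite sum of independent nonnegative definite $d\times d$ matrices of norm at most $b$. Let $a_-$ and $a_+$ be the smallest and largest eigenvalues of $\mathrm EZ$. Then, for $t\ge a_+$,*

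$$\Pr\{\lambda_{\min}(Z)\le a_-/2\}\le de^{-a_-/(8b)},\qquad \Pr\{\lambda_{\max}(Z)\ge t\}\le d(ea_+/t)^{t/b}.$$

We shall use them to construct weights satisfying matching inequalities of Jackson and Bernstein type.

**Proposition 3.1.** *Under (M) and (C) there are weights $0\le w_i\lesssim(\Sigma^{-1})_{ii}$ such that:*

*(a) every $u\in\mathbb R^N$ can be written as $u=v+e$ with $v\in V$, $\|e\|\le3\|u\|$ and $\|e\|_w^2\lesssim L^8\|u\|^2$;*

*(b) $\|v\|^2\lesssim L^{10}\|v\|_w^2$ for all $v\in V$.*

**Proof of Theorem 3.1.** The argument is the usual one for the stability of $L^2$ projections. By (b), $M$ is nonsingular. With $u=v+e$ as in (a), we have $Qu=v+Qe$, $\|v\|\le4\|u\|$ and

$$\|Qe\|^2\lesssim L^{10}\|Qe\|_w^2\le L^{10}\|e\|_w^2\lesssim L^{18}\|u\|^2.$$

Now apply (2.1). $\square$

### 3.2. Construction of the design

**Proof of Proposition 3.1.** We choose at most $8m$ nodes where the residual variance $R$ is small, and concentrate the design around them. A random subset of the nodes receives especially large weight. We assume (2.2) until the last step.

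For $\psi\in L^2$ put $\psi^*=|\psi|+\sup_t|P(\psi1_{[0,t]})|$. Lemma 3.2 gives

$$\|\psi^*\|_2\lesssim L\|\psi\|_2. \tag{3.1}$$

*Step 1: nodes.* Take $0$ as the first node. Call a point eligible if the interval between it and each node chosen so far has $\mu$-mass at least $1/8$. While eligible points exist, choose as the next node one that minimizes $R$ among them.

Order the nodes as $0=z_0<\dots<z_n$. Then $\mu([z_{k-1},z_k])\ge1/8$ and $1\le n\le8m$. For any other point $x$, let $z(x)$ be the node whose choice made $x$ ineligible, and let $I_x$ be the interval between $x$ and $z(x)$. Then

$$\mu(I_x)<1/8,\qquad R(z(x))\le R(x). \tag{3.2}$$

Let $d(x)$ be the distance from $x$ to the nearest node. For $k\ge1$, let $b_k$ be the distance from $z_k$ to the nearest other node.

Let $h\in V^\perp$. Lemma 3.1(a) with $g=P(x,\cdot)$ gives $|h(x)|P(x,x)\le2(h')^*(x)$. Integrate this over an interval $I$ and use $\max_I|h|\le\min_I|h|+\int_I|h'|$. If $\mu(I)\ge a$ with $0<a\le1$, we obtain

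$$\max_Ih^2\le9a^{-2}|I|\int_I((h')^*)^2. \tag{3.3}$$

Apply (3.3) to the intervals between consecutive nodes. With (3.1), this gives

$$\sum_{k=1}^n\frac{h(y_k)^2}{b_k}\lesssim L^2\|h\|^2\qquad(h\in V^\perp) \tag{3.4}$$

for $y_k=z_k$. The bound extends to all points with $|y_k-z_k|\le b_k/2$, by applying the Cauchy–Schwarz inequality to $h(y_k)-h(z_k)$.

*Step 2: regularity of $V$ between the nodes.* Halve each interval $[z_{k-1},z_k]$. Divide each half, and also $[z_n,x_N]$, into dyadic intervals shrinking towards its node. Cut each dyadic interval into 36 equal parts. The resulting intervals $W$ satisfy $36|W|\le d(x)\le72|W|$ on $W$. We claim that for $v\in V$, in the notation of Lemma 3.1,

$$\sum_W|W|s_W^2\lesssim L^2\|v\|^2,\qquad\sum_W|W|t_W^2\lesssim L^2\|v\|^2. \tag{3.5}$$

Define $h_x\in V^\perp$ by $h_x'=(\chi_x-\chi_{z(x)})/|I_x|$. Then $\|h_x\|^2\le1/|I_x|$. By (2.3) and (3.2),

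$$h_x(x)=\frac{R(x)-R(z(x))+\|(\mathrm{Id}-P)1_{I_x}\|_2^2}{2|I_x|}\ge\frac13 .$$

Lemma 3.1(a) with $h=h_x$ therefore yields

$$|g(x)|\le\frac6{|I_x|}\int_{I_x}g^*.$$

If $x\in W$, then $I_x\cup W$ is an interval of length at most $2|I_x|$. Hence $s_W$ is at most 12 times the uncentered Hardy–Littlewood maximal function of $g^*$ at any point of $W$. The maximal inequality and (3.1) give the first bound in (3.5).

For the second bound it remains to consider the finitely many $W$ with $t_W>8s_W$. In the rest of this step, sums run over these intervals. Put $A^2=\sum|W|t_W^2$.

In Lemma 3.1(b), use $\max_W|h|\le\min_W|h|+\int_W|h'|$ and absorb the resulting minima into the left side. The first bound in (3.5) then gives $\sum t_W\min_W|h|\lesssim L\|h\|\|v\|$. Consequently, for the midpoints $y_W$ and all $h\in V^\perp$,

$$\sum t_W|h(y_W)|\le(CL\|v\|+A)\|h\| .$$

Take $h=\sum\epsilon_W(|W|\,|I_{y_W}|)^{1/2}t_Wh_{y_W}$ with independent symmetric signs $\epsilon_W$. Then $\mathrm E\|h\|\le A$. Since $|I_{y_W}|\ge36|W|$,

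$$\mathrm E|h(y_W)|\ge\mathrm E[\epsilon_Wh(y_W)]\ge2|W|t_W .$$

Thus $2A^2\le(CL\|v\|+A)A$, which proves (3.5).

*Step 3: cores.* Put

$$q=c_1L^{-2},\qquad\delta=c_2L^{-1},\qquad\tau=c_3qL^{-1},\qquad\eta=c_4\delta^2L^{-4},$$

with sufficiently small absolute constants $c_i>0$. For $k\ge1$, let $r_k$ be the largest number in $(0,\eta b_k]$ for which the *core* $C_k=[z_k-r_k,z_k+r_k]\cap[0,x_N]$ has $\mu(C_k)\le\tau$.

The cores are disjoint, and either $r_k=\eta b_k$ or $\mu(C_k)=\tau$. Using (3.4) in the first case and (3.3) in the second, we get

$$\sum_{k=1}^n\frac{h(z_k)^2}{r_k}\lesssim(\eta^{-1}+\tau^{-2})L^2\|h\|^2\lesssim L^8\|h\|^2\qquad(h\in V^\perp). \tag{3.6}$$

Call $k\ge1$ *deep* if $R(z_k)\le\delta b_k$, and *shallow* otherwise. Since $\|\chi_y-\chi_z\|_2^2\le|y-z|$ and $\eta\le\delta/4$, we have $R\ge\delta b_k/4$ on a shallow core.

Let $v\in V$ and $g=v'$, and let $y_k$ maximize $|g|$ on $C_k$. For shallow $k$, Lemma 3.1(a) with $h'=\chi_{y_k}$ gives

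$$|g(y_k)|\le\frac8{\delta b_k}\sup_t|\langle\chi_{y_k},g1_{[0,t]}\rangle| .$$

The operator $\psi\mapsto(b_k^{-1/2}\langle\chi_{y_k},\psi\rangle)_k$ has rank at most $8m$, and its norm is $\lesssim L$ by (3.4). Lemma 3.2 now shows that

$$\sum_{k\text{ shallow}}\int_{C_k}g^2\le C\eta\delta^{-2}L^4\|v\|^2\le\tfrac12\|v\|^2. \tag{3.7}$$

*Step 4: selection.* We claim that there is a set $S$ of deep indices such that

$$\sum_{k\in S}\frac{h(z_k)^2}{b_k}\le\frac1{16}\|h\|^2\quad(h\in V^\perp),\qquad\int_\Omega (v')^2\ge\frac q4\|v\|^2\quad(v\in V). \tag{3.8}$$

Here $\Omega$ is $[0,x_N]$ with the cores $C_k$, $k\notin S$, removed.

Include each deep index in $S$ independently with probability $q$. The first sum in (3.8) is a quadratic form depending on at most $8m$ fixed linear functionals. Its summands have norm at most $\delta$. By (3.4), its expectation has norm at most $CqL^2\le1/(32e)$. By Lemma 3.3, the first inequality fails with probability at most $8m\,2^{-1/(16\delta)}<1/3$.

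On $V$ consider the forms $E_k(v)=\int_{C_k}(v')^2$, and let $E_0$ be the corresponding integral over the complement of all cores. By (2.3), $E_k$ has norm at most $\tau$ for $k\ge1$. Split $qE_0$ into equal deterministic summands of norm at most $\tau$. By (3.7), the expectation of $qE_0+\sum_{k\in S}E_k$ is at least $(q/2)\|\cdot\|^2$. So the second inequality fails with probability at most $me^{-q/(16\tau)}<1/3$.

Fix $S$ satisfying (3.8). Put $\bar r_k=0$ for $k\in S\cup\{0\}$ and $\bar r_k=r_k$ otherwise. Let $\omega(x)$ be the distance from $x$ to the second nearest of $x_0,\dots,x_N$, and define

$$\ell_0(x)=\min_k(|x-z_k|+\bar r_k),\qquad\ell=\max(\ell_0,\omega).$$

The functions $\omega$, $\ell_0$ and $\ell$ are 1-Lipschitz, and $\ell>0$. The design is

$$w_i=\int_0^{x_N}\frac{\varphi_i(x)^2}{\ell(x)^2}\,dx,\qquad i=1,\dots,N, \tag{3.9}$$

where $\varphi_i$ is the piecewise linear function with $\varphi_i(x_j)=\delta_{ij}$.

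Note that $\varphi_i(x)|x-x_i|\le\omega(x)$. For $u\in\mathbb R^N$ this gives $\varphi_i|u_i-u|\le\ell|u'|$. At each $x$ at most two of the $\varphi_i$ are nonzero, and therefore

$$\tfrac12\int\frac{u^2}{\ell^2}\le\|u\|_w^2\le2\int\frac{u^2}{\ell^2}+4\|u\|^2. \tag{3.10}$$

The integrand in (3.9) is at most $4/\omega(x_i)^2$ for $|x-x_i|\le\omega(x_i)/2$, and at most $(x-x_i)^{-2}$ elsewhere. Hence $w_i\le8/\omega(x_i)\le8(\Sigma^{-1})_{ii}$.

*Step 5: proof of (a).* For $h\in V^\perp$, let $\Lambda h$ equal $h$ at the nodes $z_k$, $k\in S$, and vanish at the other nodes. Let it be linear between nodes and constant on $[z_n,x_N]$. By (3.8),

$$\|\Lambda h\|^2\le4\sum_{k\in S}h(z_k)^2/b_k\le\tfrac14\|h\|^2.$$

Let $\Pi$ be the orthogonal projection of $H$ onto $V^\perp$. Given $u$, a Neumann series solves $h-\Pi\Lambda h=\Pi u$ with $h\in V^\perp$ and $\|h\|\le2\|u\|$.

Put $e=h-\Lambda h$. Then $u-e\in V$, so $e\in\mathbb R^N$, and $\|e\|\le3\|u\|$. Moreover, $e(z_k)=0$ if $\bar r_k=0$, and $e(z_k)=h(z_k)$ otherwise.

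If $z_k$ is the node nearest to $x$, then $\ell_0(x)\ge(|x-z_k|+\bar r_k)/2$, because $r_k\le b_k/2$. Hardy's inequality for $e-e(z_k)$ on each side of $z_k$, followed by (3.6), gives

$$\int\frac{e^2}{\ell^2}\lesssim\|e\|^2+\sum_{k\ge1,\,k\notin S}\frac{h(z_k)^2}{r_k}\lesssim L^8\|u\|^2 .$$

Assertion (a) follows from (3.10).

*Step 6: proof of (b).* Let $v\in V$ and $g=v'$. If $x$ is not a knot, then $v$ is linear on an interval of length $\omega(x)/2$ with endpoint $x$. Thus

$$g(x)^2\lesssim\omega(x)^{-3}\int_{|y-x|\le\omega(x)/2}v(y)^2dy .$$

If $\ell_0(x)\le\omega(x)$, then $\omega(y)$ and $\ell(y)$ lie between $\omega(x)/2$ and $3\omega(x)/2$ in this integral. Fubini's theorem gives

$$\int_{\{\ell_0\le\omega\}}g^2\lesssim\int v^2/\ell^2. \tag{3.11}$$

On $\Omega$ we have $\ell_0\le2d$. Almost every remaining point of $\Omega$ therefore lies in an interval $W$ of Step 2 on which $\ell\lesssim|W|$.

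For any interval $J$,

$$\int_Jg^2\lesssim|J|^{-2}\int_Jv^2+|J|t_J^2 .$$

This is clear if $s_J\le2t_J$. Otherwise $v$ is monotone on $J$ with $|g|\ge s_J/2$, so that $\int_Jv^2\gtrsim|J|^3s_J^2$.

Cut each of the above intervals $W$ into $p$ equal parts $J$ and sum. From (3.5), (3.8) and (3.11) we obtain

$$q\|v\|^2\lesssim p^2\int\frac{v^2}{\ell^2}+\frac{L^2}p\|v\|^2 .$$

Take $p=\lceil C'L^4\rceil$ with $C'$ large enough to absorb the last term. With (3.10), this proves (b).

*Step 7: zero correlations.* The assertions are invariant under the rescaling of Section 2.3, so they hold whenever all $\rho_i>0$. In general, approximate $\Sigma$ by such matrices $\Sigma_j$, keep $U$ fixed, and put $V_j=\Sigma_jU$. The weights are bounded in $j$, and so are the vectors $e$ in (a) for each $u$. All assertions pass to the limit along subsequences. $\square$

### 3.3. $D$-optimality

For the determinant, the logarithms disappear and the design can be found by convex optimization. Let $\mathcal X$ be finite, and let $\mathbf R=\Sigma-XD_*X^T$ be the covariance matrix of the BLUE residuals. For unnormalized positive weights put $\mathbf W=\operatorname{diag}(w)$ and

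$$F(w)=\operatorname{tr}\big[D_*^{-1}(X^T\mathbf WX)^{-1}\big]+\sum_{i=1}^m\lambda_i(\mathbf R^{1/2}\mathbf W\mathbf R^{1/2}),$$

where the eigenvalues are in decreasing order. Both terms are convex in $w$.

**Theorem 3.3.** *Let $\mathcal X$ be finite, assume (M) and (C), and put $a=1+\pi/2$. Then $\inf F\le2am-\pi$. For every design with $F(w)\le2am$, the eigenvalues $\kappa_i$ of $D_*^{-1}D(\xi)$ satisfy $\sum_i\sqrt{\kappa_i-1}\le am$, and*

$$\left(\frac{\det D_*}{\det D(\xi)}\right)^{1/m}\ge\frac1{1+a^2}>\frac18 .$$

By Section 2.2, $D$-efficiency $1/8$ is then also attainable on compact design spaces.

**Proof.** Reparametrize so that $D_*=I$. Let $\mathcal H$ be the set of $m$-tuples $h=(h_1,\dots,h_m)$ of vectors orthogonal to $V$ with Gram matrix at most $I$, both with respect to $\|\cdot\|$. The second term of $F$ equals $\max_{\mathcal H}\sum_jw_j|h(x_j)|^2$. By Section 2.1,

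$$\sum_i\sqrt{\kappa_i-1}=\max_{\mathcal H}\sum_i\langle Qh_i,f_i\rangle=\max_{\mathcal H}\sum_jw_jh^T(x_j)M^{-1}f(x_j)\le\tfrac12F(w). \tag{3.12}$$

Let $\nu_j\in\mathbb R^m$ be the rows of $\Sigma^{-1}X$. The Gauss–Markov theorem for independent errors with variances $1/w_j$ gives $\operatorname{tr}M^{-1}\le\sum|\nu_j|^2/w_j$. Apply the minimax theorem over the convex hull of the vectors $(|h(x_j)|^2)_j$, $h\in\mathcal H$. This yields

$$\inf F\le2\max\sum_j\alpha_j|\nu_j|, \tag{3.13}$$

where $\alpha_j\ge0$ and $(\alpha_j^2)_j$ ranges over that convex hull. For fixed $U$ the right side is continuous in $\Sigma$, so we may assume (2.2).

Put $\alpha_0=0$. Let $g_j\in\mathbb R^m$ be the slope of $f$ on $(x_j,x_{j+1})$, with $g_N=0$, so that $\nu_j=g_{j-1}-g_j$. The vector $\alpha$ is the pointwise Euclidean norm of a tuple whose squared norms sum to at most $m$. Hence $\|\alpha\|^2\le m$. Also, Lemma 3.1(a) gives $\alpha_j|g_j|\le1/2$.

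Put $u_j=\nu_j/|\nu_j|$, repeating a neighboring direction where $\nu_j=0$. Summation by parts gives

$$\sum_j\alpha_j|\nu_j|\le\sum_{j=0}^{N-1}|g_j|\,|\alpha_{j+1}-\alpha_j|+\sum_{j=1}^{N-1}\alpha_j|g_j|\,|u_{j+1}-u_j|\le m+\frac12\sum_{j=1}^{N-1}\angle(u_j,u_{j+1}).$$

The sum of the angles is $\pi$ times the expected number of sign changes of $(\theta^Tu_j)_j$ for a standard normal vector $\theta$. By (C), it is at most $\pi(m-1)$. With (3.13), this proves the bound on $\inf F$.

Finally, $\log(1+y^2)$ is convex on $[0,1]$ and concave on $[1,\infty)$, and its tangent at $a$ is positive at $0$. The function thus lies below this tangent on $[0,\infty)$. By (3.12), $m^{-1}\sum\log\kappa_i\le\log(1+a^2)$. $\square$

## 4. Examples

### 4.1. Models satisfying the assumptions

Let $K$ be the Brownian or exponential kernel. Suppose that $f=\int K(\cdot,u)\,\nu(du)$, where every measure $\theta^T\nu$ has at most $m-1$ sign changes. On a finite design space,

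$$\Sigma^{-1}X\theta=\int b(u)\,\theta^T\nu(du),\qquad b(u)=\Sigma^{-1}(K(x_i,u))_i .$$

In Brownian coordinates the $b_i$ are the hat functions $\varphi_i$, the last one continued as a constant. They form a totally nonnegative kernel, which cannot increase the number of sign changes [Karlin (1968)]. Hence (C) holds.

**Example 4.1.** Let $K(u,v)=e^{-\lambda|u-v|}$ and $f(x)=(1,x,\dots,x^{m-1})^T$. Take $\nu(du)=(2\lambda)^{-1}(\lambda^2f-f'')\,du$ on $\mathbb R$. The upper bounds of Section 3 hold uniformly over $\lambda>0$ and over compact sets $\mathcal X$ with at least $m$ points. These include unions of intervals and irregular observation times. The same argument applies to the solution space of any linear differential equation of order $m$ with constant coefficients and real characteristic roots in $(-\lambda,\lambda)$.

**Example 4.2.** Let $K(u,v)=\min(u,v)$ on $[a,b]$ with $a>0$, and let $f=(1,x,f_3,\dots,f_m)^T$ be $C^1$ and piecewise $C^2$. Suppose that linear combinations of $f_3'',\dots,f_m''$ have at most $m-3$ sign changes. Then we may take

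$$\nu=\big(f(a)/a-f'(a)\big)\delta_a-f''(u)\,du+f'(b)\,\delta_b .$$

This covers splines of any degree at least two with arbitrary simple knots. It also covers a linear trend combined with any number of real exponentials.

If $K_0\le K\le\gamma K_0$ in the sense of nonnegative definite kernels, then $\kappa(\xi)$ under $K$ is at most $\gamma$ times its value under $K_0$. Theorem 3.1 thus extends, with the factor $\gamma$, to kernels comparable to those above.

### 4.2. Neither assumption can be omitted

Take $m=1$, $N=2$ and $X=(1,2)^T$, with unit variances and correlation $\rho$ close to one. Then (M) holds and $D_*=(1-\rho^2)/(5-4\rho)\to0$ as $\rho\to1$. Every LSE has nonnegative coefficients with sum at least $1/2$, so its variance is at least $\rho/4$.

Next take a straight line on four points. The coefficient matrices of all LSEs are convex combinations of those of two-point fits. They form a bounded semialgebraic set of dimension at most three. Planes in $\mathbb R^4$ with positive Plücker coordinates form a set of dimension four. So one such plane $U$ is not the range of any matrix in the closure of the former set.

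Let $\Pi_0$ be the Euclidean projection with kernel $U$, and put $\Sigma=XX^T+t\Pi_0$. By the Cauchy–Binet formula, $X^T$ is injective on $U$. Hence $\Sigma$ is nonsingular and $\Sigma U=V$. Thus (C) holds and $D_*=I$, but $\inf_\xi\kappa(\xi)\to\infty$ as $t\to\infty$.

### 4.3. A model with unbounded loss

**Proof of Theorem 3.2.** We may assume $m=2^k$. Further parameters can be appended at the right end, each with one independent observation of its own. Put $\epsilon=1/(10\sqrt k)$ and $\sigma^2=k^{1/4}$.

*The model.* For a dyadic interval $J\subset\{1,\dots,m\}$, write $S_J=\sum_{i\in J}\theta_i$. If $|J|\ge2$, let $J'$ and $J''$ be its left and right halves, and put $\Delta_J=S_{J'}-S_{J''}$.

There are $m$ observations $y_i=(-1)^i\theta_i+\zeta_i$. For each $J$ with $|J|\ge2$, set $j=\max J'$ and insert between $y_j$ and $y_{j+1}$ the pair

$$y_J^\pm=(-1)^j(\Delta_J\pm\epsilon S_J)+\sigma|J|^{1/2}(\alpha_J\pm\sqrt\epsilon\,\beta_J),$$

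with $y_J^+$ first. All $\zeta_i,\alpha_J,\beta_J$ are independent standard normal variables. Then (M) holds. The *block* of $J$ consists of the $y_i$ with $i\in J$ and the pairs of all dyadic intervals contained in $J$.

*Condition (C).* Up to positive factors, $\Sigma^{-1}X\theta$ has the entry $(-1)^i\theta_i$ at $y_i$, and the entries $(-1)^jS_{J'}$ and $(-1)^{j+1}S_{J''}$ at the pair of $J$. It suffices to consider $\theta$ with all $S_J\ne0$.

Extend the entries of the block of $J$ by $(-1)^{\min J}S_J$ on the left and $(-1)^{\max J}S_J$ on the right. We claim that the extended sequence has at most $|J|-1$ sign changes. This is clear for singletons. For larger $J$, the sequence is the concatenation of those of $J'$ and $J''$, with the two end terms replaced.

If $S_{J'}S_{J''}>0$, there is one sign change at the junction, and the end terms keep their signs. Otherwise there is none at the junction, and exactly one end term changes sign. The claim follows by induction, and it implies (C).

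*Decomposition of the LSE.* By continuity we may take all weights positive. Suppose that $\kappa=\kappa(\xi)\le\sigma^2/200$. We drop the factors $(-1)^i$ and $(-1)^j$, which affects no variance.

Call $\sum a_x^2/w_x$ the *nominal variance* of an estimator $\sum a_xy(x)$. The LSE minimizes it among unbiased estimators. Let $\hat S_I$ be the LSE of $S_I$ from the block of $I$ alone, and let $n_I$ be its nominal variance.

Observations outside this block depend on $(\theta_i)_{i\in I}$ only through $S_I$. Therefore, in the full LSE of $S_I$ or of the total sum, the block of $I$ contributes a multiple of $\hat S_I$.

*The pairs have small weights.* Let $I\ne\{1,\dots,m\}$, and let $n_I'$ be the least nominal variance of an unbiased estimator of $S_I$ from outside the block of $I$. The full LSE of $S_I$ gives this estimator the coefficient $n_I/(n_I+n_I')$.

Even if all parameters outside $I$ are known, the information about $S_I$ outside the block is only

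$$\sum_{J\supsetneq I}\frac{1+\epsilon}{\sigma^2|J|}\le\frac2{\sigma^2|I|}.$$

The BLUE of $S_I$ has variance at most $|I|$. Consequently

$$\Big(\frac{n_I}{n_I+n_I'}\Big)^2\le\frac{2\kappa}{\sigma^2}\le\frac1{100},\qquad\text{so}\qquad n_I'\ge9n_I .$$

Let $s_J=w_J^++w_J^-$ be the total weight of the pair of $J$, and let $I$ be the half of $J$ with the larger $n_I$. Estimating $S_I$ from the heavier member of the pair and the block of the other half gives

$$n_I'\le\frac{2/s_J+(1+\epsilon)^2n_I}{(1-\epsilon)^2}.$$

Since $\epsilon\le1/10$, it follows that

$$s_J\max(n_{J'},n_{J''})\le1. \tag{4.1}$$

*The total sum is then poorly estimated.* The LSE of $\sum\theta_i$ has coefficients $a_x=w_xf^T(x)t$ for some $t\in\mathbb R^m$. Write the contribution of the block of $I$ as $\gamma_I\hat S_I$, so that $\gamma_{\{1,\dots,m\}}=1$. Applying $\hat S_I$ to the vector $Xt$ shows that $S_I(t)=\gamma_In_I$.

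Fix $J$ with $|J|\ge2$. Its pair has coefficients $a^\pm=w_J^\pm(\Delta_J(t)\pm\epsilon S_J(t))$. Comparing expectations gives

$$a^++a^-=\frac{\gamma_{J''}-\gamma_{J'}}2,\qquad\gamma_J=\frac{\gamma_{J'}+\gamma_{J''}}2+\epsilon(a^+-a^-).$$

Put $r=((\gamma_{J'}^2+\gamma_{J''}^2)/2)^{1/2}$. If $a^+a^-\ge0$, then $|a^+-a^-|\le|a^++a^-|$, and hence $\gamma_J^2\le(1+\epsilon^2)r^2$. If $a^+a^-<0$, then $|\Delta_J(t)|<\epsilon|S_J(t)|$, and (4.1) yields

$$|a^+-a^-|\le2\epsilon s_J|\gamma_{J'}n_{J'}+\gamma_{J''}n_{J''}|\le4\epsilon r .$$

In both cases $\gamma_J^2\le e^{8\epsilon^2}r^2$. Iterating over the $k$ levels gives

$$\sum_i\gamma_{\{i\}}^2\ge me^{-8\epsilon^2k}\ge m/2.$$

Since $\gamma_{\{i\}}$ is the coefficient of $y_i$, the LSE of the total sum has variance at least $m/2$.

On the other hand, the sum of $(y_J^+-y_J^-)/(2\epsilon)$ over all $J$ of a given length is unbiased for the total sum and has variance $\sigma^2m/\epsilon$. Averaging over the $k$ lengths shows that the BLUE has variance at most $\sigma^2m/(\epsilon k)$. Thus $\kappa\ge\epsilon k/(2\sigma^2)=k^{1/4}/20$, which contradicts $\kappa\le k^{1/4}/200$. $\square$

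## 5. Conclusions

Under (M) and (C), one design brings least squares within a polylogarithmic factor of the BLUE for all linear functions of the parameters, with no eigenfunction relation between the model and the kernel. An absolute constant suffices for $D$-optimality, but not for all criteria simultaneously.

The exponents $1/4$ and $18$ have not been optimized, and the exact order of the worst-case loss remains open. The constant in Theorem 3.1 has not been computed, so for moderate $m$ the explicit guarantees are those of Theorem 3.3. The lower bound uses a kernel with some zero correlations, and it does not exclude a bounded loss in particular families such as Example 4.1.

## Appendix: proofs of the auxiliary results

Lemma 3.1 rests on the following combinatorial statement. Its proof uses the planar network description of total positivity [see Postnikov (2006)]. Integrating the product of a primal and a dual solution over a planar graph is an idea from the theory of T-graphs [Kenyon and Sheffield (2004)].

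A partition of an ordered set is *noncrossing* if there are no $i<j<k<l$ with $i,k$ in one class and $j,l$ in another.

**Lemma A.1.** *Let $U\subset\mathbb R^N$ have dimension $m$, and let its vectors have at most $m-1$ sign changes. Let $\nu\in U$, and let $h$ be Euclidean-orthogonal to $U$. Put $\Phi_j=\sum_{i\le j}h_i\nu_i$ for $0\le j\le N$. Call $j$ marked if $j\in\{0,N\}$ or $h_jh_{j+1}\le0$. For $\lambda\notin\{\Phi_0,\dots,\Phi_N\}$, color $j$ by the sign of $\Phi_j-\lambda$. Then $\{0,\dots,N\}$ has a noncrossing partition into monochromatic classes, each of which contains a marked index.*

**Proof.** We use three known facts.

1. The sign condition means that $U$ has nonnegative Plücker coordinates. This is due to Gantmacher and Krein; see Karp (2017).
2. Such a space is a limit of spans of the first $m$ columns of totally nonnegative lower unitriangular matrices [Bloch and Karp (2023), Theorem 1.1, Remark 2.6 and Proposition 3.3].
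3. Each such matrix is a product of matrices $I+te_{i+1}e_i^T$ with $t>0$ [Whitney (1952); see Pinkus (2010), Chapter 6].

A small perturbation of $(\nu,h)$ changes no color and creates no mark. We may therefore assume that $(\nu,h)$ arises from a pair with disjoint supports by finitely many steps

$$\nu_{i+1}\leftarrow\nu_{i+1}+t\nu_i,\qquad h_i\leftarrow h_i-th_{i+1}\qquad(t>0).$$

A step at $i$ adds $-t\nu_ih_{i+1}$ to $\Phi_i$ and leaves the other partial sums unchanged. Initially all partial sums vanish. Perturb the initial pair slightly, so that all coordinates are nonzero at all stages. The initial partial sums then all have the color of $0$.

We build a planar graph. Start with a horizontal path with vertices indexed $0,\dots,N$. At a step at $i$, draw a new vertex above the current path and join it to the current vertices $i-1$, $i$ and $i+1$. It becomes the current vertex $i$. Give each vertex the value that $\Phi_i$ has while the vertex is current.

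The final vertices lie in order on the outer face. The monochromatic connected components of the graph thus induce a noncrossing partition of $\{0,\dots,N\}$. It remains to find a marked final vertex in each component.

A component containing an initial vertex contains the vertex $0$, which is final and marked. Consider any other component. Replacing $(\nu,\lambda)$ by $(-\nu,-\lambda)$ if necessary, assume that its values exceed $\lambda$. Take a vertex of largest value in it, and let $i$ be its index.

No neighbor has a larger value. Hence, as long as this vertex is current,

$$h_i\nu_i>0>h_{i+1}\nu_{i+1}.$$

Under these inequalities, the three conditions

$$\nu_ih_{i+1}<0,\qquad h_ih_{i+1}<0,\qquad\nu_i\nu_{i+1}>0$$

are equivalent. The first holds when the vertex is created, since that step raised $\Phi_i$. A step at $i-1$ preserves the second, and a step at $i+1$ preserves the third. More distant steps preserve all three.

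A further step at $i$ would therefore create a neighbor of larger value, which is impossible. So the vertex is final, and it is marked by the second condition. $\square$

**Proof of Lemma 3.1.** Let $g_j$ be the value of $g$ on $(x_j,x_{j+1})$, and put $g_N=0$. The vector $\nu=\Sigma^{-1}v\in U$ has entries $\nu_j=g_{j-1}-g_j$, and $(h(x_j))_j$ is Euclidean-orthogonal to $U$. So Lemma A.1 applies. Summation by parts gives

$$\Phi_j=\Psi(x)-h(x)g_j,\qquad x_j\le x\le x_{j+1}. \tag{A.1}$$

For a marked index $0<j<N$, let $p_j$ be a zero of $h$ in $[x_j,x_{j+1}]$. Put $p_0=0$ and $p_N=x_N$. Then $\Phi_j=\Psi(p_j)$ for every marked $j$.

(a) By Lemma A.1, the maximum and the minimum of $\Phi$ are attained at marked indices. Thus all $\Phi_j$ lie in the range of $\Psi$, and (A.1) gives the first inequality. The second follows from $\Psi(0)=\Psi(x_N)=0$ and the Cauchy–Schwarz inequality.

(b) Discard the intervals on which $h$ has a zero. Say that $j$ belongs to $W$ if $(x_j,x_{j+1})$ meets the interior of $W$. Let $\mathcal J$ consist of the marked indices and the indices belonging to some $W$. The total variation of $\Phi$ along $\mathcal J$ is at least $\sum_Wt_W\min_W|h|$.

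Call the part of $\mathcal J$ between two consecutive marked indices, including both, a *segment*. Fix $\lambda$ as in Lemma A.1. Let $n(\lambda)$ be the number of color changes along $\mathcal J$, and let $b(\lambda)$ be the number of segments containing both colors.

Restrict the partition of Lemma A.1 to $\mathcal J$, and merge the classes of adjacent indices of equal color. The partition stays noncrossing. Let $c$ be the number of classes. At most $b(\lambda)+1$ of the $n(\lambda)+1$ monochromatic runs contain a marked index, so $c\le b(\lambda)+1$.

The class labels of the runs form a word with no immediate repetition and no subsequence $abab$. Such a word on $c$ letters has length at most $2c-1$. This follows by induction, splitting the word at the occurrences of its first letter. Hence $n(\lambda)\le2b(\lambda)$.

Integrating over $\lambda$, we find that the total variation of $\Phi$ along $\mathcal J$ is at most twice the sum of its oscillations over the segments.

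By (A.1), the oscillation over the segment from $j$ to $j'$ is at most

$$\int_{p_j}^{p_{j'}}|h'g|+2\sum s_W\max_W|h|,$$

where the sum runs over those $W$ to which an unmarked index of the segment belongs. Since $h$ has no zero on $W$, only the first and last indices belonging to $W$ can be marked. Each $W$ therefore occurs for at most one segment. Summing over the segments proves (b). $\square$

**Proof of Lemma 3.2.** Choose $s$ with $r\le2^s<2r$. Cut $[0,x_N]$ into $2^s$ intervals with equal integrals of $\psi^2$, and group them dyadically. Each interval $[0,t]$ is the union of at most one dyadic group from each of the $s+1$ levels and a part of one smallest interval.

For the groups $J$ of a single level,

$$\big\|\max_J|T(\psi1_J)|\,\big\|_2^2\le\sum_J\|T(\psi1_J)\|_2^2\le\|T\|^2\|\psi\|_2^2 .$$

Write $(T\psi)(y)=\langle k_y,\psi\rangle$. The remaining part contributes at most $2^{-s/2}\|\psi\|_2\|k_y\|_2$ at $y$. The $L^2$ norm of this function of $y$ is at most $\|T\|\|\psi\|_2$, because the Hilbert–Schmidt norm of $T$ is at most $\sqrt r\,\|T\|$. The total is at most $(s+2)\|T\|\|\psi\|_2$. $\square$
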